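# The exact rate of randomly sampled splitting algorithms for null-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in\mu x+\sum_{i=1}^mB_ix$, $\mu>0$, in an infinite-dimensional Hilbert space. An algorithm calls one operator at a time, the indices are independent and identically distributed, and nothing else is required of it. For cocoercive operators accessed through their resolvents, we determine the minimax mean-square error in a primal-dual norm exactly, for every number of calls. It is attained by an explicit sampling law and a randomized, over-relaxed form of Moudafi's dual splitting. For smooth convex functions accessed through their gradients, we determine the optimal linear rate under an explicit sampling law, which is uniform and optimal when the smoothness constants are equal. For general maximal monotone operators, we find the sharp constant in the $1/N$ decay of the primal error relative to the size of a dual solution. An algorithm that chooses its own order of calls saves asymptotically at most a factor $2$ with resolvents and $2/\sqrt3$ with gradients; for the linear rates, these factors refer to the ill-conditioned limit.

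**Key Words and Phrases:** Maximal monotone operators, randomized splitting, Yosida approximation, finite-sum minimization, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 65K10, 68Q25, 90C25.

## 1. Introduction and preliminaries

Let $H$ be an infinite-dimensional real Hilbert space. The dimension matters only for lower bounds. For a maximal monotone operator $B$ and $\alpha>0$, we write $J^B_\alpha=(I+\alpha B)^{-1}$ for the resolvent and $B_\alpha=(I-J^B_\alpha)/\alpha$ for the Yosida approximation. A map $B:H\to H$ is $1/L$-cocoercive if
$$\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2/L\qquad\text{for all }x,y\in H.$$

To find a zero of $A+B+C$ with $A^{-1}$ cocoercive, Moudafi [9] derived from the duality of Attouch and Théra [2] the iteration
$$v=A^{-1}(-\xi-\eta),\qquad \xi^+=B_\alpha(v+\alpha\xi),\qquad\eta^+=C_\alpha(v+\alpha\eta).$$
Each multiplier is updated by its own operator, so the operators could also be called one at a time and at random. We ask how fast splitting of this kind can be, and which algorithm is the fastest. We consider the problem
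$$\text{find }x^*\in H\text{ such that }0\in\mu x^*+B_1x^*+\dots+B_mx^*,\tag{1.1}$$
where $\mu>0$ and the $B_i$ are maximal monotone. The problem of [9] is the case $m=3$, with $A=\mu I+B_1$. For $\xi\in H^m$, put $x(\xi)=-\mu^{-1}\sum_i\xi_i$. A *dual solution* is a point $\xi^*$ with $\xi_i^*\in B_ix(\xi^*)$ for all $i$, and then $x^*=x(\xi^*)$.

An algorithm makes $N$ calls and returns an estimate. In a call with index $i$, it chooses $y\in H$ and $\alpha>0$ and receives $J_\alpha^{B_i}(y)$. In Section 3 it receives $B_iy$ instead. Its choices are arbitrary measurable functions of the earlier answers, the indices so far and a random seed. It is *$p$-sampled* if the indices are drawn independently from a law $p$, and *free* if it chooses them itself. The operators are fixed before any random draw.

When each $B_i$ is $1/L_i$-cocoercive, $0<L_i<\infty$, the dual solution exists and is unique. We then set
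$$Q(\xi)=\mu\|x(\xi)\|^2+\sum_i\frac{\|\xi_i\|^2}{L_i},\qquad
\mathcal R_N(p)=\inf\sup\frac{\mathbb E\,Q(\hat\xi-\xi^*)}{Q(\xi^*)}.$$
The infimum is over $p$-sampled algorithms with output $\hat\xi$, and the supremum is over problems with $\xi^*\ne0$. We define $\mathcal R_N^{\rm free}$ likewise. Put
$$M=\mu+\sum_iL_i,\qquad a_i=1+\frac{L_i}{\mu},\qquad b_i=1-\frac{L_i}{M}.$$
Our linear rates have the form $\rho=1-1/n$, where $n=\sum_in_i$, and are attained with the law $p_i^*=n_i/n$.

- With resolvents and $m\ge2$, take $n_i=(1+\sqrt{a_ib_i})/2$. Then $\min_p\mathcal R_N(p)=\rho^N$ for every $N$ (Theorem 2.5).
- With gradients of convex functions, let $n_i$ be the positive root of $(4-b_i)n_i^2=2n_i+a_i$. Then $\rho^N\le\mathcal R_N(p^*)\le C\rho^N$ (Theorem 3.1).

Theorem 2.6 gives the sharp asymptotic error without cocoercivity. Each of the three theorems also bounds what a free algorithm can gain.

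For sums of convex functions, the randomized complexity is known up to numerical factors in the number of calls. Lan and Zhou [8] proved a lower bound for sampled gradient methods satisfying a linear span condition, and gave a method of the same order. Woodworth and Srebro [13] proved lower bounds for all randomized methods using gradients and proximal maps. Further accelerated methods appear in [1, 5, 6, 14], and [15] treats monotone inclusions with forward evaluations.

The closest upper bound is that of Chambolle, Ehrhardt, Richtárik and Schönlieb [5]. For subdifferentials, they come arbitrarily close to our resolvent rate with $b_i$ replaced by $1$. So the main content of Theorem 2.5 is its lower bound. Exact optimal rates are known for deterministic methods with one smooth function [7, 10, 12], also with a proximal term [11], and [4] optimizes Peaceman–Rachford splitting for two functions. We know of no earlier exact optimal rate for randomly sampled sums.

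Our lower bounds borrow the use of one chain of hidden directions per operator from [8], and random rotations with locally flat functions from [13]. The new step is to couple the chains so that the expected amount of hidden information follows a linear recursion, whose Perron eigenvalue is exactly $\rho$.

We need three facts. Write $s_i(\xi)=x(\xi)-\xi_i/L_i$ and $q_i(\xi)=-\langle s_i(\xi),\xi_i\rangle$. The same notation is used for $\xi\in\mathbb R^m$.

**Fact 1.** The symmetric bilinear form of $Q$ is $Q(\xi,\zeta)=-\sum_j\langle s_j(\xi),\zeta_j\rangle$. In particular, $Q=\sum_iq_i$.

**Fact 2.** We have $a_ib_i-1=L_i\sum_{j\ne i}L_j/(\mu M)$. Given $d_i>0$, define $z^i\in\mathbb R^m$ by $z^i_j=d_iL_j/M-(1+d_i)\delta_{ij}$. Direct substitution gives
$$z_i^i=-(1+b_id_i),\quad x(z^i)=\frac1\mu+\frac{d_i}M,\quad s_i(z^i)=\frac{a_i+d_i}{L_i},\quad s_j(z^i)=\frac1\mu\quad(j\ne i).$$

**Fact 3** (see [3, Theorem 18.15]). A function $f$ is convex with $L$-Lipschitz gradient if and only if $f=\min_s\{\phi(s)+\frac L2\|\cdot-s\|^2\}$ for some proper closed convex $\phi$. In that case $\nabla f$ is $1/L$-cocoercive, and
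$$r=\nabla f(v)\iff r\in\partial\phi(v-r/L).$$
Consequently $\nabla f(y)$ is determined by $\operatorname{prox}_{\phi/L}(y)$, and $J_\alpha^{\nabla f}(y)$ by $\operatorname{prox}_{(\alpha+1/L)\phi}(y)$.

Our parameters will always satisfy
$$4n_id_i=a_i+2d_i+b_id_i^2,\qquad\alpha_i=(d_i-1)/L_i.\tag{1.2}$$
For resolvents we take $d_i=\sqrt{a_i/b_i}>1$, which gives $n_i=(1+\sqrt{a_ib_i})/2$. The algorithm starts from $\xi^0=0$. At each step it draws $i$ with law $p^*$ and computes
$$\begin{cases}y=x(\xi)+\alpha_i\xi_i,\\ r=(B_i)_{\alpha_i}(y),\\ \xi_j^+=\xi_j-\dfrac{z^i_j}{2n_i}(r-\xi_i),\qquad j=1,\dots,m.\end{cases}\tag{1.3}$$
The first two lines are Moudafi's step with $A=\mu I$. If one stores $x(\xi)$ and represents $\xi_j$ as $\xi_j'+L_jv$ with a common $v$, a step costs one call and a bounded number of vector operations.

## 2. Main convergence results

Both linear upper bounds come from the following identity.

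**Proposition 2.1.** *Assume (1.2). Let $\xi\in H^m$ and $r\in H$ be arbitrary, and define $y$ and $\xi^+$ by the first and third lines of (1.3). Put $\zeta=\xi-\xi^*$ and $\tilde s=y-d_ir/L_i$. Then*
$$Q(\xi^+-\xi^*)=Q(\zeta)-\frac1{n_i}\Big(q_i(\zeta)+\langle\tilde s-s_i(\xi^*),\,r-\xi_i^*\rangle\Big).\tag{2.1}$$

*Proof.* Let $u=r-\xi_i$ and $\delta=d_i/L_i$. Facts 1 and 2 give $Q(z^iu,\zeta)=\langle u,s_i(\zeta)-\delta\zeta_i\rangle$. Hence $Q(z^i)=s_i(z^i)-\delta z^i_i=4n_i\delta$ by (1.2). It follows that
$$Q(\xi^+-\xi^*)=Q(\zeta)-\frac1{n_i}\Big(\langle u,s_i(\zeta)-\delta\zeta_i\rangle-\delta\|u\|^2\Big).$$
Since $\tilde s-s_i(\xi^*)=s_i(\zeta)-\delta u$ and $r-\xi_i^*=\zeta_i+u$, this is (2.1). ∎

We now construct the hard problems. Take an orthonormal family $e_{j,l}$, where $1\le j\le m$ and $1\le l\le K_j$, and let $V$ be its span. The vectors with first index $j$ form *chain $j$*. A *state* is an integer vector $k$ with $0\le k_j\le K_j$. In state $k$, the vectors $e_{j,l}$ with $l\le k_j$ are *hidden* and the others are *visible*. Let $P_k$ be the projection onto the span of the hidden vectors.

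The construction uses three kinds of data. The first consists of vectors $s_i^*,\xi_i^*\in V$, specified by their coordinates. The second consists of order-preserving integer-valued maps $F_i$ on states, with $0\le F_i(k)\le k_i$. The third consists of numbers $\chi_i,c_i\ge0$ of one of the following types.

- **(R)** $\chi_i=c_i=0$. Every proximal parameter $\gamma>0$ is allowed.
- **(G)** All coordinates of $\xi_i^*$ on chain $i$ equal $-\beta_i\le0$, and $c_i=\chi_i(\beta_i+\chi_i)/L_i$. Only $\gamma=1/L_i$ is allowed for index $i$.

A sequence of indices determines states $k^t$ as follows: $k^0=(K_1,\dots,K_m)$, and a call with index $i$ replaces $k_i$ by $F_i(k)$.

Call $(k,h)$ *admissible for $i$* if $h$ is an integer with $0\le h\le F_i(k)$. Let $k[h]$ be $k$ with its $i$th entry replaced by $h$, and define
$$r_i(k,h)=\xi_i^*-P_{k[h]}\xi_i^*-\chi_i\sum_{h<l\le k_i}e_{i,l},\qquad
G_i(k,h)=\langle\xi_i^*-r_i(k,h),s_i^*\rangle-c_ik_i .$$

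**Proposition 2.2.** *Suppose that $G_i(k,h)>0$ for every admissible pair with $r_i(k,h)\ne\xi_i^*$. Then one can attach to each orthonormal family proper closed convex functions $\phi_i$, with $\xi_i^*\in\partial\phi_i(s_i^*)$, so that the following holds.*

*For all $N$ and $\eta>0$, there is a law on orthonormal families with this property. Consider any sampled or free algorithm that makes $N$ calls to the maps $\operatorname{prox}_{\gamma\phi_i}$, with allowed parameters, and returns at most $m+1$ vectors. With probability at least $1-\eta$, each returned vector $\hat v$ satisfies*
$$\|\hat v-v\|^2\ge(1+\eta^2)^{-1}\|P_{k^N}v\|^2\qquad\text{for all }v\in V.\tag{2.2}$$

*Proof.* Fix $R>\max_i\|s_i^*\|$. Let $\phi_i(s)=+\infty$ for $\|s\|>R$, and otherwise let
$$\phi_i(s)=\max_{(k,h)\text{ admissible}}\big\{\langle r_i(k,h),s\rangle+\psi_i(k,h)\big\},\qquad\psi_i(k,h)=c_ik_i+\varepsilon\Big(h+\sum_jk_j\Big).$$
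The pair $(0,0)$ has slope $\xi_i^*$. By hypothesis, for small $\varepsilon>0$ every piece with a different slope has a smaller value at $s_i^*$. Hence $\xi_i^*\in\partial\phi_i(s_i^*)$. Let $\Gamma$ bound the norms of all slopes. We may assume that $2\Gamma R\eta<\varepsilon$.

*One call.* Fix an index $i$ and a state $\bar k$, and put $\bar h=F_i(\bar k)$. Define $\phi_i^{\bar k}$ like $\phi_i$, but using only pairs with $k\ge\bar k$ and $h\ge\bar h$. This function involves only vectors that are visible after the call. Say that $y$ is *good* in state $\bar k$ if
$$\|P_{\bar k}y\|\le\eta\operatorname{dist}(y,V).$$
We claim that $\phi_i$ and $\phi_i^{\bar k}$ have the same proximal point at every good $y$.

Let $s=\operatorname{prox}_{\gamma\phi_i}(y)$. Then $y=(1+\lambda)s+\gamma r$, where $\lambda\ge0$ is the multiplier of the ball constraint, and $r$ is the mean slope under a probability $\nu$ on the pairs active at $s$. Thus $s=y'-\gamma'r$, where $y'=y/(1+\lambda)$ and $0<\gamma'\le\gamma$. Since $r\in V$, we have $\operatorname{dist}(y',V)\le R$, and so $\|P_{\bar k}y'\|\le\eta R$.

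Move each pair $(k,h)$ to the coordinatewise maximum $(k\vee\bar k,h\vee\bar h)$. The new pair is admissible because $F_i$ preserves order. Let $r'$ be the new mean slope, $\Delta$ the mean increase of $\psi_i$, and $\nu_0$ the mass of the pairs that actually move. Since the original pairs are active,
$$0\ge\Delta+\langle r'-r,y'\rangle-\gamma'\langle r'-r,r\rangle.\tag{2.3}$$
With $u_l=\nu\{k_i<l\}$, we have $\Delta\ge\varepsilon\nu_0+c_i\sum_{l\le\bar k_i}u_l$. The coordinates visible in state $\bar k$ do not change, so $|\langle r'-r,y'\rangle|\le2\Gamma R\eta\nu_0$.

For $\bar h<l\le\bar k_i$, the coordinate on $e_{i,l}$ decreases by $\chi_iu_l$. In case (G), this coordinate of $r$ lies in $[-\beta_i-\chi_i,0]$. Every other hidden coordinate becomes zero, and so contributes a nonpositive amount to $\langle r'-r,r\rangle$. In both cases, therefore,
$$\gamma'\langle r'-r,r\rangle\le c_i\sum_{l\le\bar k_i}u_l .$$
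Now (2.3) gives $0\ge(\varepsilon-2\Gamma R\eta)\nu_0$, so $\nu_0=0$. Thus $\nu$ is carried by pieces of $\phi_i^{\bar k}$, and $s$ satisfies the proximal optimality condition for that function too. The claim follows.

*The whole run.* Let $K=\sum_jK_j$. Draw the family uniformly in a subspace of dimension $D$, independently of all other randomness. Run the algorithm, but answer a call with index $i$ in state $k$ using $\phi_i^k$.

These answers depend only on vectors already made visible. By induction, given the history and the visible vectors, the hidden vectors are uniformly distributed in the orthogonal complement of the visible ones within that subspace. Let $y$ be a query or a returned vector, and let $y^\perp$ be its component orthogonal to the visible vectors. The conditional mean of $\|P_ky\|^2$ is at most $K\|y^\perp\|^2/(D-K)$, while
$$\operatorname{dist}(y,V)^2=\|y^\perp\|^2-\|P_ky\|^2 .$$
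By Markov's inequality, for large $D$ all queries and returned vectors are good with probability at least $1-\eta$. On this event, the claim shows that the run coincides with the true run. Finally, if $\hat v$ is good in state $k$ and $v\in V$, then
$$\|\hat v-v\|^2\ge\|P_k\hat v-P_kv\|^2+\eta^{-2}\|P_k\hat v\|^2\ge(1+\eta^2)^{-1}\|P_kv\|^2 .\qquad∎$$

We use the proposition in two ways. If $s_i^*=s_i(\xi^*)$, Fact 3 turns the $\phi_i$ into a smooth convex instance of (1.1) with dual solution $\xi^*$. If $s_i^*=x(\xi^*)$, we take $B_i=\partial\phi_i$.

In either case, average (2.2) over the families and let $\eta\to0$. For a sampled algorithm, the worst-case mean-square primal error is then at least $\mathbb E\|P_{k^N}x^*\|^2$. In the smooth case, the worst-case mean $Q$-error is at least $\mathbb E\,Q(P_{k^N}\xi^*)$. For a free algorithm, the same bounds hold with the minimum over index sequences in place of the expectation.

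**Lemma 2.3.** *Let $s_i^*=s_i(\xi^*)$. Suppose that the coordinates of $\xi^*$ are constant along each chain and independent of the chain lengths, and that those of $x^*$ are nonzero. Suppose also that*
$$G_i(k,h)=w_i(\ell_i(k)-h),$$
*where $w_i>0$ and the $\ell_i$ are linear forms with nonnegative coefficients and $\ell_i(\mathbf 1)\le1$. Assume that the matrix with rows $w_i\ell_i$ is symmetric, and that $r_i(k,0)=\xi_i^*$ whenever $\ell_i(k)=0$. Then, for the oracle in question,*
$$\mathcal R_N(p)\ge\left(1-\frac{\sum_iw_i(1-\ell_i(\mathbf 1))}{\sum_iw_i/p_i}\right)^N,\tag{2.4}$$
*where the fraction is zero if some $p_i=0$. Moreover, let $g^0=\mathbf 1$, and let a call with index $i$ replace $g_i$ by $\ell_i(g)$. There is $c>0$, independent of $N$, such that*
$$\mathcal R_N^{\rm free}\ge c\min_{i_1,\dots,i_N}\max_jg_j^N.\tag{2.5}$$
*Both bounds also hold for the relative primal error $\mathbb E\|\hat x-x^*\|^2/\|x^*\|^2$.*

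*Proof.* Take $F_i(k)=\min\{k_i,\max(0,\lceil\ell_i(k)\rceil-1)\}$. An admissible pair has either $h<\ell_i(k)$ or $h=\ell_i(k)=0$, so Proposition 2.2 applies. Both $Q(P_k\xi^*)$ and $\|P_kx^*\|^2$ are linear forms in $k$ with positive coefficients.

Given a nonzero $g^0\ge0$, take $K_j=\lceil\Lambda g_j^0\rceil$ and let $\Lambda\to\infty$. Along each index sequence, $k^t/\Lambda$ converges to the process in which $g_i$ is replaced by $\min\{g_i,\ell_i(g)\}$. Suppose that $\ell_i(g^0)\le g_i^0$ for every index that can be called. These inequalities persist, because coordinates only decrease and the $\ell_i$ preserve order. The update is then simply $g_i\leftarrow\ell_i(g)$. Taking $g^0=\mathbf 1$ proves (2.5).

For (2.4), consider the nonnegative matrix given by $(Tg)_i=(1-p_i)g_i+p_i\ell_i(g)$. Its spectral radius $\varrho$ is at most $1$. Let $g^0\ge0$ be an eigenvector for $\varrho$. Then $\ell_i(g^0)\le g_i^0$ whenever $p_i>0$, so
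$$\mathbb Eg^N=T^Ng^0=\varrho^Ng^0 .$$
Hence $\mathcal R_N(p)\ge\varrho^N$. If some $p_i=0$, then $\varrho=1$. Otherwise $T$ is self-adjoint for the inner product with weights $w_i/p_i$, and its Rayleigh quotient at $\mathbf 1$ gives (2.4). ∎

For $m\ge2$ and positive weights $\pi_i$ with sum $1$, write
$$W_i=\pi_i(1-\pi_i),\qquad S=\sum_i\sqrt{W_i},\qquad\operatorname{av}_i(\tau)=\frac{\sum_{j\ne i}\pi_j\tau_j}{1-\pi_i}.$$

**Lemma 2.4.** *Let $\lambda_i>0$ and $E=\sum_iW_i\lambda_i$. Start from $\tau^0=0$, and let a call with index $i$ replace $\tau_i$ by $\lambda_i+\operatorname{av}_i(\tau)$. Then $\tau^t$ is nondecreasing. For independent indices with any fixed law,*
$$\max_j\tau_j^N\le NE/S^2+o(N)\quad\text{in probability.}$$
*Uniformly over all index sequences, $\max_j\tau_j^N\le2NE/S^2+O(1)$.*

*Proof.* Let $\Delta_i=\lambda_i+\operatorname{av}_i(\tau)-\tau_i$. A call sets its own $\Delta_i$ to zero and does not decrease the others, so all $\Delta_i$ stay nonnegative. Also $\sum_iW_i\Delta_i=E$. Hence the $\Delta_i$, and with them all differences $\tau_i-\tau_j$, are uniformly bounded.

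If some $p_i=0$, then $\tau^t$ is bounded. Otherwise $\sum_iW_i\tau_i^t/p_i-Et$ is a martingale with bounded increments. The first bound follows because $\sum_iW_i/p_i\ge S^2$.

A call that raises $\tau_i$ by $\Delta_i$ raises
$$\sum_jW_j\lambda_j\tau_j-\tfrac12\sum_{j<l}\pi_j\pi_l(\tau_j-\tau_l)^2$$
by $\frac12W_i\Delta_i^2$. Summing over the calls and using the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\sqrt{W_i}\,\tau_i^N\Big)^2\le2NE\max_j\tau_j^N.$$
The second bound follows because the differences $\tau_i-\tau_j$ are bounded. ∎

**Theorem 2.5.** *Let $m\ge2$, and let each $B_i$ be $1/L_i$-cocoercive and accessed through its resolvents. Put*
$$\rho=1-\frac{2}{\sum_i(1+\sqrt{a_ib_i})}.$$

*(i) Algorithm (1.3) satisfies $\mathbb E\,Q(\xi^N-\xi^*)\le\rho^NQ(\xi^*)$.*

*(ii) For every $N\ge1$, we have $\mathcal R_N(p^*)=\rho^N$, and $\mathcal R_N(p)>\rho^N$ for all $p\ne p^*$.*

*(iii) For some $c>0$ and all $N$, $\ \mathcal R_N^{\rm free}\ge c\exp\big(-4N/\sum_i\sqrt{a_ib_i-1}\big)$.*

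*The lower bounds already hold for gradients of convex functions, and also hold for the relative primal error.*

*Proof.* (i) Let $v=J_{\alpha_i}^{B_i}(y)$. Then $r=B_iv$ and $\tilde s=v-r/L_i$, so the inner product in (2.1) is nonnegative by cocoercivity. Average (2.1) with weights $n_i/n$ and use Fact 1. The conditional mean of $Q(\xi^+-\xi^*)$ is at most $\rho\,Q(\xi-\xi^*)$.

(ii) Use case (R), with
$$\xi_i^*=\sum_{j,l}\omega_jz_i^j\,e_{j,l},\qquad\omega_j=\sqrt{L_j/d_j},\qquad s_i^*=s_i(\xi^*).\tag{2.6}$$
By Fact 2, the product of the coordinates of $\xi_i^*$ and $s_i^*$ is $L_iL_j/(\mu M)$ on chain $j\ne i$. On chain $i$ it is $-(1+b_id_i)(a_i+d_i)/d_i=-4n_i^2$. Therefore
$$G_i(k,h)=\frac{L_i}{\mu M}\sum_{j\ne i}L_jk_j-4n_i^2h .$$
Lemma 2.3 applies with $w_i=4n_i^2$ and $\ell_i(\mathbf 1)=(a_ib_i-1)/(4n_i^2)=1-1/n_i$. The fraction in (2.4) equals $n/\sum_i(n_i^2/p_i)$. By the Cauchy–Schwarz inequality it is at most $1/n$, with equality only for $p=p^*$.

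(iii) Take $\pi_i$ proportional to $L_i$. Then $W_i$ is proportional to $a_ib_i-1$, and $\ell_i=e^{-\lambda_i}\operatorname{av}_i$ with
$$\lambda_i=-\log(1-1/n_i)=2\operatorname{arsinh}\frac1{\sqrt{a_ib_i-1}}\le\frac2{\sqrt{a_ib_i-1}}.$$
Jensen's inequality and induction give $g_j^t\ge e^{-\tau_j^t}$. Since $E/S^2\le2/\sum_i\sqrt{a_ib_i-1}$, the claim follows from (2.5) and Lemma 2.4. ∎

Thus, as $\min_ia_ib_i\to\infty$, a free algorithm can improve the exponent of (1.3) by a factor of at most $2+o(1)$.

We now drop cocoercivity. Fix the weights $\pi_i$, put $\|\xi\|_\pi^2=\sum_i\|\xi_i\|^2/\pi_i$, and define
$$\mathcal P_N(p)=\inf\sup\frac{\mathbb E\|\hat x-x^*\|^2}{\|\xi^*\|_\pi^2}.$$
The infimum is over $p$-sampled resolvent algorithms. The supremum is over all maximal monotone $B_i$ and all nonzero dual solutions $\xi^*$. Define $\mathcal P_N^{\rm free}$ likewise.

**Theorem 2.6.** *Let $m\ge2$. For $p_i=\sqrt{W_i}/S$,*
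$$\lim_{N\to\infty}N^2\mathcal P_N(p)=\frac1{\mu^2}\Big(\sum_i\sqrt{\pi_i(1-\pi_i)}\Big)^2 .$$
*For any other fixed law, the lower limit is at least this number. For free algorithms, it is at least a quarter of it. The lower bounds already hold for subdifferentials.*

*Proof.* Dividing the operators by $\mu$, we may assume that $\mu=1$.

*Upper bound.* Let $b=2\max_i\pi_i/\sqrt{W_i}$ and $\Omega_0=1$, and define
$$\Omega_t=\Omega_{t-1}+\frac{2\Omega_{t-1}}{S(\sqrt{\Omega_{t-1}}+b)},\qquad Q_t(\zeta)=\|\zeta\|_\pi^2+(\Omega_t-1)\|x(\zeta)\|^2 .$$
Then $\sqrt{\Omega_t}\sim t/S$, and $Q_t(\zeta)\ge\Omega_t\|x(\zeta)\|^2$. Start from $\xi^0=0$. At step $t$, after drawing $i$, put
$$\theta=\frac{\Omega_t-\Omega_{t-1}}{p_i},\qquad\alpha=\frac1{\sqrt{\pi_i^2+\Omega_tW_i}},\qquad z_j=\pi_j\Big(\alpha\pi_i-\alpha\delta_{ij}-\frac{1+\alpha\pi_i}{\Omega_t}\Big),$$
and compute
$$u=(B_i)_\alpha\big(x(\xi)+\alpha\xi_i\big)-\xi_i,\qquad\xi^+=\xi-\tfrac\theta2zu .$$
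Substitution gives $Q_t(zu,\zeta)=\langle u,x(\zeta)-\alpha\zeta_i\rangle$ and $Q_t(z)=2(1+\alpha\pi_i)/\Omega_t$. Hence
$$\frac{4\alpha}{Q_t(z)}\ge\frac{2\Omega_t}{\sqrt{W_i}(\sqrt{\Omega_t}+b)}\ge\theta .$$
With $\zeta=\xi-\xi^*$, monotonicity of $B_i$ gives $\langle x(\zeta)-\alpha u,\zeta_i+u\rangle\ge0$. Therefore
$$Q_t(\xi^+-\xi^*)\le Q_t(\zeta)-\theta\langle u,x(\zeta)-\alpha\zeta_i\rangle+\theta\alpha\|u\|^2\le Q_t(\zeta)+\theta\langle x(\zeta),\zeta_i\rangle .$$
The mean of the right side over $i$ is $Q_{t-1}(\zeta)$. Thus $\mathbb E\|x(\xi^N)-x^*\|^2\le\|\xi^*\|_\pi^2/\Omega_N$.

*Lower bound.* Fix $\Lambda>0$, put $\lambda_i=\Lambda/\sqrt{W_i}$, and give all chains the same length $K$. Define
$$\Phi(u)=\log\frac{K+1}{K+1-u},\qquad X_j(0)=0,\qquad X_j(l)=W_j\lambda_j\Phi'(l)\quad(1\le l\le K).$$
Let $\varphi_l=\Phi(l)-\Phi(l-1)$ and $x_{j,l}=\sqrt{X_j(l)-X_j(l-1)}$. Use case (R), with
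$$s_i^*=x^*=\sum_{j,l}x_{j,l}e_{j,l},\qquad
\xi_i^*=\sum_{j,l}\frac{\pi_j(\pi_i-\delta_{ij})\varphi_l}{x_{j,l}}e_{j,l}-\sum_lx_{i,l}e_{i,l},$$
and with $F_i(k)=\min\{k_i,\max(0,\lfloor\operatorname{av}_i(k)-\lambda_i\rfloor)\}$. Then $x(\xi^*)=x^*$, and
$$G_i(k,h)=\pi_i\sum_{j\ne i}\pi_j\Phi(k_j)-W_i\Phi(h)-X_i(h).$$
If an admissible pair has $h\ge1$, then $\operatorname{av}_i(k)\ge h+\lambda_i$. Since $\Phi$ is increasing and strictly convex,
$$G_i(k,h)\ge W_i\big(\Phi(h+\lambda_i)-\Phi(h)-\lambda_i\Phi'(h)\big)>0 .$$
If $h=0$, then $G_i>0$ unless $k_j=0$ for all $j\ne i$, in which case $r_i(k,0)=\xi_i^*$. So Proposition 2.2 applies.

With $u=K+1-l$, we have
$$\varphi_l^2=\log^2(1+1/u)\le\frac1{u(u+1)}\le\frac{x_{j,l}^2}{W_j\lambda_j}.$$
The squared $\pi$-norm of the first part of $\xi^*$ is therefore $\sum_{j,l}W_j\varphi_l^2/x_{j,l}^2\le KS/\Lambda$. The norm of the second part does not depend on $K$. Hence $\|\xi^*\|_\pi^2\le(1+o(1))KS/\Lambda$ as $K\to\infty$.

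As long as every $k_j\ge1$, we have $\|P_kx^*\|^2\ge\sum_jX_j(1)=\Lambda S/K$. The ratio $\|P_kx^*\|^2/\|\xi^*\|_\pi^2$ is then at least $(1-o(1))\Lambda^2/K^2$.

By induction, $K-k_j^t\le\tau_j^t$, where $\tau^t$ is the process of Lemma 2.4 with parameters $\lambda_i+1$. For these parameters, $E/S^2\le\Lambda/S+1$. Take $K=\lceil(\Lambda/S+2)N\rceil$. Under any fixed law, every $k_j^N$ is positive with probability tending to one. Consequently
$$\liminf_NN^2\mathcal P_N(p)\ge\frac{\Lambda^2}{(\Lambda/S+2)^2}.$$
Let $\Lambda\to\infty$. For free algorithms, double $K$ and use the second bound of Lemma 2.4. ∎

## 3. Convex minimization

We turn to the finite-sum problem
$$\min_x\ \frac\mu2\|x\|^2+\sum_{i=1}^mf_i(x),\tag{3.1}$$
where $m\ge1$ and $f_i$ is convex with $L_i$-Lipschitz gradient. A call now returns only $\nabla f_i(y)$. In this section $\mathcal R_N$ refers to this class and this oracle.

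We take
$$d_i=n_i=\frac{1+\sqrt{1+a_i(4-b_i)}}{4-b_i},\tag{3.2}$$
which is the positive root of $(4-b_i)n_i^2=2n_i+a_i$. Thus (1.2) holds. Since $a_i+b_i>2$ and $(4-b_i)a_i>3$, we have $1<n_i<a_i$. The quantities $n$, $p^*$, $\rho$, $\alpha_i$ and $z^i$ are now defined from these values.

Like the method of [8], the algorithm stores one additional point $\bar s_i$ per function. It starts from $\xi^0=0$ and $\bar s_i=-\nabla f_i(0)/L_i$. At each step it draws $i$ with law $p^*$ and computes
$$\begin{cases}v=\Big(1-\dfrac1{n_i}\Big)\bar s_i+\dfrac1{n_i}\big(x(\xi)+\alpha_i\xi_i\big),\\[4pt] r=\nabla f_i(v),\qquad\bar s_i^+=v-r/L_i,\\[2pt] \xi_j^+=\xi_j-\dfrac{z_j^i}{2n_i}(r-\xi_i),\qquad j=1,\dots,m.\end{cases}\tag{3.3}$$
The other points $\bar s_j$ are unchanged. Working with the shifted points $v-\nabla f_i(v)/L_i$ is in the spirit of [10, 12, 14].

**Theorem 3.1.** *Consider (3.1) with gradient calls and the parameters (3.2).*

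*(i) After $N$ steps, algorithm (3.3) satisfies*
$$\mathbb E\,Q(\xi^N-\xi^*)\le\rho^N\Big(Q(\xi^*)+\frac14\sum_iL_i\|x^*\|^2\Big).$$

*(ii) There is $C$, independent of $N$, such that $\rho^N\le\mathcal R_N(p^*)\le C\rho^N$.*

*(iii) If the $L_i$ are equal, then $\mathcal R_N(p)\ge\rho^N$ for every $p$. In general, $\mathcal R_N(p)\ge\big(\max\{0,1-1.031/n\}\big)^N$ for every $p$.*

*(iv) For some $c>0$ and all $N$, $\ \mathcal R_N^{\rm free}\ge c\exp\big(-2N/\sum_i(\sqrt{a_i}-1)\big)$.*

*The lower bounds also hold for the relative primal error.*

*Proof. Upper bounds.* Let $\phi_i$ correspond to $f_i$ as in Fact 3, and write $s_i^*=s_i(\xi^*)$. Put
$$D_i(s)=\phi_i(s)-\phi_i(s_i^*)-\langle\xi_i^*,s-s_i^*\rangle\ge0,\qquad\mathcal E=Q(\xi-\xi^*)+\sum_iD_i(\bar s_i).$$
In a step with index $i$, we have $r-\xi_i^*\in\partial D_i(\bar s_i^+)$. The point $\tilde s$ of Proposition 2.1 equals $\bar s_i^++(n_i-1)(\bar s_i^+-\bar s_i)$. The subgradient inequalities at $s_i^*$ and $\bar s_i$ give
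$$\langle\tilde s-s_i^*,r-\xi_i^*\rangle\ge n_iD_i(\bar s_i^+)-(n_i-1)D_i(\bar s_i).$$
Combining this with (2.1), we get
$$\mathcal E^+\le\mathcal E-\frac1{n_i}\big(q_i(\xi-\xi^*)+D_i(\bar s_i)\big).$$
The mean of the right side under $p^*$ is $\rho\,\mathcal E$. Initially, with $u=\nabla f_i(0)-\xi_i^*$,
$$D_i(\bar s_i)\le\langle u,\bar s_i-s_i^*\rangle=-\langle u,x^*\rangle-\|u\|^2/L_i\le L_i\|x^*\|^2/4 .$$
This proves (i).

A sampled algorithm can carry out the initialization by querying at $0$ until the time $T$ at which every index has appeared. It returns $0$ if $T>N$. Its mean error is at most $\rho^N\,\mathbb E[\rho^{-T}]\,\mathcal E^0$, and $\mathcal E^0\le(1+\sum_iL_i/(4\mu))Q(\xi^*)$. The expectation $\mathbb E[\rho^{-T}]$ is finite, because $\mathbb P(T>t)\le\sum_i(1-p_i^*)^t$ and $1-p_i^*<\rho$. This proves the upper bound in (ii).

*Lower bounds for sampled algorithms.* We use case (G). If $s_i^*$ has the constant coordinate $\sigma_i$ on chain $i$, then that chain and the term $-c_ik_i$ together contribute
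$$\chi_i\Big(\sigma_i-\frac{\beta_i+\chi_i}{L_i}\Big)k_i-\sigma_i(\beta_i+\chi_i)h\tag{3.4}$$
to $G_i(k,h)$. Take the vectors (2.6), with $d_i=n_i$. Then $\beta_i=\omega_i(1+b_in_i)$ and $\sigma_i=\omega_i(a_i+n_i)/L_i$. Choose $\chi_i=2n_i\omega_i-\beta_i>0$. We obtain
$$G_i(k,h)=\frac{L_i}{\mu M}\sum_{j\ne i}L_jk_j+\Big(2-b_i-\frac1{n_i}\Big)(a_i-n_i)k_i-2(a_i+n_i)h .$$
All the coefficients of $k$ are positive. By Fact 2 and the equation for $n_i$, their sum is
$$a_ib_i-1+\Big(2-b_i-\frac1{n_i}\Big)(a_i-n_i)=2(a_i+n_i)\Big(1-\frac1{n_i}\Big).$$
Lemma 2.3 therefore applies with $w_i=2(a_i+n_i)$ and $\ell_i(\mathbf 1)=1-1/n_i$. For $p=p^*$, the fraction in (2.4) equals $1/n$. This completes (ii).

For any $p$, the Cauchy–Schwarz inequality bounds that fraction by
$$\frac{\sum_iw_i/n_i}{(\sum_i\sqrt{w_i})^2}=\frac1n\cdot\frac{\sum_ip_i^*u_i^2}{(\sum_ip_i^*u_i)^2},\qquad u_i=\frac{\sqrt{w_i}}{2n_i}.$$
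The last quotient equals $1$ when the $L_i$ are equal. In general, $u_i^2=(4-b_i-1/n_i)/2\in[1,2]$, so $u_i^2\le(1+\sqrt2)u_i-\sqrt2$. The quotient is then at most $(1+\sqrt2)^2/(4\sqrt2)<1.031$. This proves (iii).

*Lower bound for free algorithms.* Here we use independent chains, as in [8], each having the one-function rate of [7]. Take $\xi_i^*=-\mu\sum_le_{i,l}$, so that $\beta_i=\mu$ and $\sigma_i=\mu a_i/L_i$. Choose $\chi_i=\mu(\sqrt{a_i}-1)$. By (3.4), Lemma 2.3 applies with
$$\ell_i(k)=(1-a_i^{-1/2})^2k_i\ge\exp\Big(-\frac2{\sqrt{a_i}-1}\Big)k_i .$$
In any sequence of $N$ calls, some index $i$ is used at most $N(\sqrt{a_i}-1)/\sum_j(\sqrt{a_j}-1)$ times. Now (2.5) gives (iv). ∎

Since $n_i\le\sqrt{a_i/3}+2/3$, part (iv) has the following consequence. As $\min_ia_i\to\infty$, no randomized gradient method improves the exponent of (3.3) by a factor larger than $2/\sqrt3+o(1)\approx1.155$. This includes methods that use reshuffling, full passes or adaptive sampling.

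As an example, consider an average of $m$ functions, each $1$-strongly convex with $\kappa$-Lipschitz gradient, $\kappa>1$. Its minimization is (3.1) with $\mu=m$ and $L_i=\kappa-1$, so
$$a_i=1+\frac{\kappa-1}m,\qquad b_i=1-\frac{\kappa-1}{m\kappa}.$$
Among sampled algorithms, uniform sampling gives the best rate, namely $1-1/n$. As $\kappa/m\to\infty$,
$$n\sim m\sqrt{\frac{\kappa}{3m+1}}\ \text{ with gradients},\qquad n\sim\frac12\sqrt{(m-1)\kappa}\ \text{ with proximal maps }(m\ge2).$$
For $m=1$, formula (3.2) gives $\rho=(1-\kappa^{-1/2})^2$, which is the rate of the triple momentum method [12] and the lower bound of [7].

## 4. Concluding remarks

Under the optimal sampling law, resolvent splitting is exactly as hard for gradients of convex functions as for general cocoercive operators. With gradient calls, the stored points in (3.3) imitate a resolvent whose parameter is limited by $d_i\le n_i$. In the example above, with many terms and $\kappa/m$ large, this limitation costs a factor $2/\sqrt3$ in the number of calls.

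We have not determined the exact rate of free algorithms: the gaps of $2$ and $2/\sqrt3$ remain. Nor have we found the best sampling law for gradients with unequal constants, although Theorem 3.1(iii) shows that it can increase $1-\rho$ by at most $3.1\%$. Our lower bounds need a dimension that grows with $N$, and they do not address a fixed finite dimension.
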